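# The Arithmetic Cost of Approaching the Nuclear-Norm Floor for Quantized Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a dithered low-precision product $AB$, with $A\in\mathbb R^{m\times K}$ and $B\in\mathbb R^{K\times n}$, can be reduced by changing the inner basis and rotating the two outer indices. Sao et al. proved that the leading error has a nuclear-norm floor. Unrestricted outer rotations come within a factor of two of it, and inner transforms alone come within a logarithmic factor. An outer rotation, however, must be undone on the output in high precision. We ask how close to the floor one can get when undoing it may take only $s$ operations per entry. For $K^2\le m,n\le K^{O(1)}$, we prove that the worst-case ratio to the floor is
$$
(2+o(1))\,\log\frac{K}{s\log K}
$$
when $K/(s\log K)\to\infty$, and is bounded when $K/(s\log K)$ is bounded. The same law holds up to constant factors for $K^{1+\delta}\le m,n\le K^{O(1)}$. A bounded ratio therefore costs $\Theta(K/\log K)$ operations per entry, only a logarithmic factor less than the unquantized product. This cost is also necessary for square matrices. The lower bound allows every invertible inner transform and every data-dependent linear circuit. The matching construction clips large entries and realizes the clipping exactly as one inexpensive orthogonal map.

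## 1. Introduction

A scalar quantizer pays for the largest entry of each vector it rounds. For a matrix $X$, write
$$
\Phi(X)=\sum_i\|X_{i,:}\|_\infty^2 .
$$
Following Sao, Miniskar, Valero-Lara, Teranishi and Seal [1], a *gauge* $(U_L,T,U_R)\in O(m)\times GL(K)\times O(n)$ replaces the factors by $\tilde A=U_LAT$ and $\tilde B=T^{-1}BU_R$. These are quantized and multiplied, and the outer rotations are then reversed. Under independent subtractive dither with normalized variances $c_A,c_B>0$, the leading expected squared error is
$$
E_{\rm lead}=c_A\,\Phi(\tilde A)\,\|\tilde B\|_F^2+c_B\,\Phi(\tilde B^\top)\,\|\tilde A\|_F^2
\;\ge\;\frac{c_A+c_B}{K}\,\|AB\|_*^2 . \tag{1}
$$
The inequality is the floor of [1].

The two kinds of transform have different prices. The inner transform cancels inside the product, while the outer rotations must be reversed on all $mn$ output entries. The SVD-aligned rotations of [1] can be written with $K$ Householder reflections, so reversing them takes $O(K)$ operations per entry. That is also the cost of multiplying $A$ and $B$ without quantization. We ask: how much of the benefit of outer rotations survives a budget of $s$ operations per entry?

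Let $\Gamma_s$ be the worst-case ratio of the best affordable error to the floor. For $K^2\le m,n\le K^\mu$, every $s\ge1$ and every $\varepsilon\in(0,1)$, we prove
$$
(2-\varepsilon)\log_+\frac{K}{s\log K}-C_{\varepsilon,\mu}
\;\le\;\Gamma_s\;\le\;
(2+\varepsilon)\log_+\frac{K}{s\log K}+C_{\varepsilon,\mu}. \tag{2}
$$
A random inner rotation alone gives $2\log K+O(1)$. Thus, in the worst case, outer transforms of FFT-like cost gain nothing at leading order, however they are fitted to the data. A budget $s=K^\alpha$, with $0<\alpha<1$, removes asymptotically the fraction $\alpha$ of the loss.

A small instance shows the mechanism. Let $A$ have rows $(\sqrt2,0)$, $(0,\sqrt2)$, $(1,1)$, $(1,-1)$, and let $B=A^\top$. The floor is $32(c_A+c_B)$, and the given factors have error $48(c_A+c_B)$. An inner Hadamard rotation only exchanges the two peaked rows with the two flat ones. An outer Hadamard rotation of the first two rows, applied on both sides, flattens them and attains the floor. Its cost depends only on the rows that contain peaks. In general, we make the entries Gaussian-like, so that a row has about $Ke^{-\tau^2/2}$ entries above level $\tau$. Table lookup removes about $\log m$ of them per operation, which suggests $\tau^2\approx2\log(K/(s\log m))$.

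We make three contributions.

1. We prove a lower bound, for every shape, against all invertible inner transforms and all outer rotations of a given arithmetic cost (Theorem 4.2).
2. We construct an inner rotation that reduces an arbitrary output spectrum to constraints on boundedly many coordinates at a time, with loss $1+\varepsilon$ (Lemma 5.1).
3. We match the lower bound, including the constant $2$ and the factor $\log m$, once $s$ exceeds $1+K^2/m$ by a polylogarithmic factor (Theorem 7.4).

Section 2 collects background, and Section 3 defines the cost model. Section 4 proves the lower bound. Sections 5 and 6 develop two deterministic tools, which Section 7 combines into the construction.

**Relation to the original floor.** The table compares the bounds for $K^2\le m,n\le K^{O(1)}$.

| Outer cost per entry | Worst-case ratio to the floor | Source |
|---|---|---|
| none | $O(\log K)$ | [1] |
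| $s=o(K/\log K)$ | $(2+o(1))\log\frac{K}{s\log K}$ | this paper |
| $s=\Theta(K/\log K)$ | $O(1)$ | this paper |
| $s=2K$ | at most $2$ | [1] |

## 2. Background and related work

The argument uses the balanced factorization of [1] and several standard estimates. Logarithms are natural, $\log_+=\max(\log,0)$, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants, with any dependence shown by subscripts. A *frame* here is a matrix with orthonormal columns.

### 2.1 Balanced factors

Let $m,n\ge K$, and let $\Sigma$ be the $K\times K$ diagonal matrix of the $K$ largest singular values of $AB$, in decreasing order. The proof of [1, Theorem 6.1] gives frames $Q_L,Q_R$ and matrices $T_j\in GL(K)$ with
$$
AT_j\to Q_L\Sigma^{1/2},\qquad T_j^{-1}B\to\Sigma^{1/2}Q_R^\top .
$$
For $W\in O(K)$, the error of the gauge $(U_L,T_jW,U_R)$ therefore tends to
$$
\operatorname{tr}\Sigma\,\Big[c_A\,\Phi(U_LQ_L\Sigma^{1/2}W)+c_B\,\Phi(U_R^\top Q_R\Sigma^{1/2}W)\Big]. \tag{3}
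$$
Let $g$ be a standard Gaussian row vector in $\mathbb R^K$. A Haar-distributed $W$ satisfies $\mathbb E\|xW\|_\infty^2=\|x\|_2^2\,\mathbb E\|g\|_\infty^2/K$. Averaging (3) shows that, even without outer rotations, the best ratio to the floor is at most
$$
\mathbb E\|g\|_\infty^2\le2\log(2K)+2. \tag{4}
$$

### 2.2 Standard tools

**(F1)** If $m\ge d$, the singular values of a standard Gaussian $m\times d$ matrix lie within $2\sqrt d$ of $\sqrt m$ with probability at least $1-2e^{-d/2}$. Its expected norm is at most $2\sqrt m$ [2].

**(F2)** A family of $N\ge v$ real polynomials of degree at most $D$ in $v$ variables has at most $(8eDN/v)^v$ sign patterns in $\{-,0,+\}^N$ [3, 4].

**(F3)** Let $Z_i$ be independent centered $K\times K$ matrices with $\|Z_i\|\le b$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, then $\Pr\{\|\sum Z_i\|\ge x\}\le2K\exp\big(-\frac{x^2/2}{v+bx/3}\big)$ [5].

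**(F4)** For $X,Y\succeq0$, we have $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$. If $X,Y\succeq aI$ with $a>0$, then $\|X^{1/2}-Y^{1/2}\|_F\le\|X-Y\|_F/(2\sqrt a)$ [6].

**(F5)** Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur–Horn theorem.

**(F6)** The orthogonal DCT-II matrix of any order $m$ has entries of magnitude at most $\sqrt{2/m}$. By the FFT, it and its transpose can be applied in $O(m\log m)$ operations.

### 2.3 Relation to earlier methods

Inexpensive rotations for quantization have mainly been studied on the inner index. Examples include partial Householder rotations [7], block Hadamard transforms [8] and learned butterflies [9]. These works analyze particular families. The cost of reversing outer rotations is noted in [1], but we know of no earlier trade-off between that cost and the error.

Frerix and Bruna [10] use a covering argument to show that short Givens products cannot approximate a generic rotation. We also use a covering argument. Here, however, no particular rotation has to be approximated, and the inner transform ranges over a noncompact group. We handle the latter by Dvoretzky–Rogers selection [11].

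The construction borrows several ideas. Clipping peaks and storing the difference elsewhere underlies Kashin representations [12] and tone reservation [13]. Haar-type matrices that spread one large vector go back to Olevskii [14]. Lemma 6.1 is a form of the basis-kernel representation [15], and Lemma 6.2 is Lupanov's table method [16]. Rapid mixing of a few columns under random local rotations is known for Kac's walk and its parallel version [17, 18], following Oliveira's coupling approach [19]. Appendix A proves the variant we need, and we claim no novelty for that phenomenon.

## 3. Cost model and worst-case gap

The lower bound should not depend on how a rotation is parametrized, so we count arithmetic directly.

A *gate* computes $\alpha u+\beta v$, where $u,v$ are inputs or earlier results and $\alpha,\beta$ are arbitrary real constants. For $s\ge1$, let $\mathcal O_s(m)$ consist of the $U\in O(m)$ for which $x\mapsto Ux$ or $x\mapsto U^\top x$ can be computed with at most $sm$ gates. This model covers Givens, Householder, butterfly, Kronecker and block-diagonal transforms, and their products. Define
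$$
\Gamma_s(m,n,K)=\sup_{AB\ne0}\ \inf_{\substack{U_L\in\mathcal O_s(m),\ U_R\in\mathcal O_s(n)\\ T\in GL(K)}}\ \frac{K\,E_{\rm lead}}{(c_A+c_B)\|AB\|_*^2}.
$$
The wiring and the constants may depend on $A$ and $B$. Neither the inner transform nor the search for the gauge is charged.

Although the gate constants are unbounded, the resulting class has small metric entropy.

**Lemma 3.1 (Covering inexpensive rotations).** *Let $m\ge3$ and $1\le s\le m$. There is a set $\mathcal N\subset O(m)$ with $\log|\mathcal N|\le Csm\log m$ such that every $U\in\mathcal O_s(m)$ is within $m^{-2}$ of $\mathcal N$ in operator norm.*

*Proof.* Put $q=\lfloor sm\rfloor\ge m$. There are at most $(m+q)^{2q+m}\le(2q)^{3q}$ wirings with $q$ gates. For a fixed wiring, each entry $U_{ij}$ is a polynomial of degree at most $q$ in the $2q$ constants.

By (F2), the polynomials $U_{ij}-a$, for $a\in m^{-3}\mathbb Z\cap[-1,1]$, have at most $(12em^5)^{2q}$ sign patterns. Two orthogonal matrices with the same pattern differ by at most $m^{-3}$ entrywise, hence by at most $m^{-2}$ in norm. For each wiring and each pattern realized by an orthogonal matrix, put one such matrix and its transpose in $\mathcal N$. ∎

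## 4. A lower bound for every inexpensive gauge

For a fixed gauge and a Gaussian instance, most rows contain many peaks with overwhelming probability. Counting these peaks lets us use a coarse net for the inner transform, which is needed for square shapes. We first treat one factor.

**Proposition 4.1 (A hard subspace).** *Let $R$ exceed a sufficiently large absolute constant. Suppose that $s\ge1$, $h\ge s\log m$, $d\ge Rh/2$ and $m\ge Rd$. There is a frame $Q\in\mathbb R^{m\times d}$ such that*
$$
\Phi(UQX)\,\|X'\|_F^2\ge\frac{d^2}{K}\,(2\log R-C\log\log R)
$$
*for all $U\in\mathcal O_s(m)$, $X\in\mathbb R^{d\times K}$ and $X'\in\mathbb R^{K\times d}$ with $XX'=I_d$.*

*Proof.* Set
$$
\theta=\frac1{\log R},\qquad k=\lceil\theta d\rceil,\qquad p=\frac{\log^3R}{R},
$$
and define $\tau$ by $\Pr\{|g_1|>\tau\}=p$. Then $2\log R-C\log\log R\le\tau^2\le2\log R$.

Let $\mathcal V$ consist of the $d\times k$ matrices in which each column has norm at most $2\tau$ and distance at least $1-\theta$ from the span of the preceding columns. In the maximum column norm, a volume argument gives a $(1/R)$-net $\mathcal V'\subset\mathcal V$ of size at most $(1+4\tau R)^{dk}\le R^{2dk}$. Let $\mathcal N$ be given by Lemma 3.1, and let $G$ be a standard Gaussian $m\times d$ matrix.

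*Net points.* Fix $U'\in\mathcal N$ and $V'\in\mathcal V'$. Call an entry of $U'GV'$ a *peak* if its magnitude exceeds $(1-\theta)\tau$. The rows are independent. Given the preceding entries of its row, each entry is Gaussian with standard deviation at least $1-\theta$. It is therefore a peak with conditional probability at least $p$, whatever its conditional mean.

Call a row *poor* if it has fewer than $kp/2$ peaks. By Chernoff's bound this has probability at most $e^{-kp/8}$. Hence the probability of at least $\theta m$ poor rows is at most $2^me^{-\theta mkp/8}$. The hypotheses give
$$
\theta mkp\ge\tfrac12hm\log R,\qquad \theta mkp\ge dk\log^2R,
$$
whereas $\log(2^m|\mathcal N||\mathcal V'|)\le Chm+2dk\log R$. By a union bound and (F1), we can fix $G$ so that every net pair has fewer than $\theta m$ poor rows, and all singular values of $G$ lie in $\sqrt m\,[1-2R^{-1/2},1+2R^{-1/2}]$.

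*Approximation.* Let $U\in\mathcal O_s(m)$ and $V\in\mathcal V$ have nearby net points $U',V'$. Each column of $UGV-U'GV'$ has norm at most
$$
2\sqrt m\,(2\tau m^{-2}+R^{-1})\le4\sqrt m/R .
$$
Thus at most $16mk/(R\theta)^2$ entries of the difference exceed $\theta$ in magnitude. At most $32m/(R\log R)\le\theta m$ rows contain $kp/2$ or more such entries. Every other row that is not poor has a peak that moves by at most $\theta$. Since $\theta\tau^2\le2$,
$$
\Phi(UGV)\ge(1-2\theta)\,m\,\big((1-\theta)\tau-\theta\big)^2\ge m(\tau^2-C). \tag{5}
$$

*Arbitrary inner transforms.* Put $\Xi=(G^\top G)^{1/2}$ and $Q=G\Xi^{-1}$. Given $X,X'$, set $Y=\Xi^{-1}X$ and $Y'=X'\Xi$, so that $QX=GY$ and $YY'=I_d$. Rescale $X$ and $X'$ reciprocally to make $\|Y'\|_F^2=d^2/K$.

If a column of $Y$ has norm greater than $2\tau$, that column alone gives $\Phi(UGY)\ge m\tau^2$. Otherwise, select columns of $Y$ one at a time. Suppose $j\le k-1$ linearly independent columns have been chosen, and let $\Pi$ project onto their orthogonal complement. Then
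$$
d-j=\operatorname{tr}(\Pi YY')\le\|\Pi Y\|_F\|Y'\|_F\le d\,\max_l\|\Pi Y_{:,l}\|_2 .
$$
Some column is therefore at distance at least $1-j/d\ge1-\theta$ from their span. It follows that $k$ columns of $Y$ form a member of $\mathcal V$, and (5) applies.

In both cases $\Phi(UQX)\ge m(\tau^2-C)$. Multiplying by
$$
\|X'\|_F^2\ge\frac{d^2}{K\|G\|^2}\ge\frac{d^2}{Km\,(1+2R^{-1/2})^2}
$$
proves the claim. ∎

**Theorem 4.2 (Cost-dependent lower bound).** *Let $m,n\ge3$ and $s\ge1$, and put*
$$
h=s\log\max(m,n),\qquad R=\min\Big\{\frac Kh,\ \sqrt{\frac{\min(m,n)}h}\Big\}.
$$
*If $R\ge3$, then $\Gamma_s(m,n,K)\ge2\log R-C\log\log R$.*

*Proof.* By enlarging $C$, we may assume that $R$ is large. The integer $d=\lfloor Rh\rfloor$ satisfies $Rh/2\le d\le K$ and $Rd\le\min(m,n)$. Take frames $Q_L\in\mathbb R^{m\times d}$ and $Q_R\in\mathbb R^{n\times d}$ from Proposition 4.1. Set $A=[Q_L\ \ 0]$ and $B=[Q_R\ \ 0]^\top$, so that $\|AB\|_*=d$.

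Given a gauge, let $X$ be the first $d$ rows of $T$ and $X'$ the first $d$ columns of $T^{-1}$. Then $XX'=I_d$ and
$$
E_{\rm lead}=c_A\,\Phi(U_LQ_LX)\|X'\|_F^2+c_B\,\Phi(U_R^\top Q_RX'^\top)\|X\|_F^2 .
$$
Apply the proposition to each term. ∎

The hard instance has full rank $K$ when $h\min(m,n)\ge K^2$. For smaller $m,n$ it is rank-deficient, which leaves the inner transform fewer useful parameters.

## 5. Localizing the spectrum

We now turn to the construction. By (3), we must control $\|x\Sigma^{1/2}W\|_\infty$ as $x$ runs over the rows of a frame. For a generic $W$, each peak depends on all $K$ coordinates of $x$. We choose $W$ so that a peak can be removed by changing boundedly many of them.

A *hub system of width $\ell$* is a family of sets $N_k\subset\{1,\dots,K\}$ with $k\in N_k$ and $|N_k|\le\ell$, of the following form. Either $N_k=\{k\}$, and $k$ is called a *hub*, or $N_k$ contains exactly one hub and each of its other members $j$ has $N_j=N_k$. Define
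$$
\|x\|_{\rm loc}=\max_k\|x_{N_k}\|_2,\qquad\text{so that}\quad\|x\|_\infty\le\|x\|_{\rm loc}\le\sqrt\ell\,\|x\|_\infty .
$$

**Lemma 5.1 (Local inner rotation).** *For every $\varepsilon>0$ there is an $\ell$ with the following property. For $K\ge\ell$ and every nonzero $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_K\ge0)$, there are $W\in O(K)$ and a hub system of width $\ell$ such that*
$$
\|x\Sigma^{1/2}W\|_\infty\le(1+\varepsilon)\sqrt{\operatorname{tr}\Sigma/K}\ \|x\|_{\rm loc}\qquad\text{for all row vectors }x.
$$

*Proof.* Normalize $\operatorname{tr}\Sigma=K$. Fix an integer $q\ge2$ and put $\ell=\lceil2q^2e^{q^4}\rceil$. The sum of $1/a$ over the integers $a\in[K/\ell,K/q^2]$ is at least $q^4$. Hence one such $a$ satisfies $\sigma_a\le K/(q^4a)$. Put $M=qa$ and $\kappa=K/M$. Then
$$
q\le\kappa\le\ell/q,\qquad\sigma_a\le\kappa/q^3 .
$$
The hubs are $1,\dots,M$. We build $W$ in two stages.

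*Spreading the largest values.* Let $S=\sum_{k\le a}\sigma_k$. The integers $\lfloor\sigma_k(M-a)/S\rfloor+1$, for $k\le a$, sum to at most $M$. We can therefore partition $\{1,\dots,M\}$ into sets $I_1,\dots,I_a$ with $k\in I_k$ and $\sigma_k/|I_k|\le S/(M-a)$. Write $\pi(b)=k$ for $b\in I_k$.

Bisect each $I_k$ recursively, as evenly as possible. Each split defines a unit vector of sum zero that is constant on each of the two parts and vanishes elsewhere. These vectors and the constant unit vector form an orthonormal basis of $\mathbb R^{I_k}$. A split vector has magnitude at most $r^{-1/2}$ on a part of size $r$, and each part has at most $2/3$ of its parent's size. At any coordinate, the magnitudes of the split vectors thus sum to at most $\sum_{i\ge0}(2/3)^{i/2}<6$.

Let $W_1$ have these bases as its rows on the blocks $I_k$, with the constant vector in row $k$. Let it be the identity on the coordinates beyond $M$. The other indices in $I_k$ exceed $a$, so $z=x\Sigma^{1/2}W_1$ satisfies, for $b\le M$,
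$$
|z_b|\le\sqrt{\tfrac{S}{M-a}}\,|x_{\pi(b)}|+6\sqrt{\sigma_a}\,\|x\|_\infty
\le\sqrt\omega\,\Big(|x_{\pi(b)}|+\frac6q\|x\|_\infty\Big),
\qquad\omega=\frac S{M-a}+\frac\kappa q. \tag{6}
$$

*Equalizing short blocks.* For $b\le M$, let $J_b=\{k>M:k\equiv b\pmod M\}$. Set $N_k=J_b\cup\{\pi(b)\}$ for $k\in J_b$. This defines a hub system of width $\ell$.

The first value $\sigma_k$ with $k\in J_b$ is at most $\sigma_a$. Each later one is at most the average of $\sigma_{k-M+1},\dots,\sigma_k$. Hence $\sum_{k\in J_b}\sigma_k\le\sigma_a+(K-S)/M$. The matrix $\Lambda_b=\operatorname{diag}(\omega,(\sigma_k)_{k\in J_b})$ thus has
$$
\operatorname{tr}\Lambda_b\le\frac K{M-a}+\frac{2\kappa}q\le\kappa\Big(1+\frac4q\Big),
$$
and its order is at least $\lfloor\kappa\rfloor\ge\kappa(1-1/q)$. By (F5), there is an orthogonal $V_b$ such that every column of $\Lambda_b^{1/2}V_b$ has squared norm at most $\nu=(1+4/q)/(1-1/q)$.

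Let $W_2$ act as $V_b$ on the coordinates $\{b\}\cup J_b$, and put $W=W_1W_2$. On that block, $x\Sigma^{1/2}W$ equals $(z_b/\sqrt\omega,\ x_{J_b})\,\Lambda_b^{1/2}V_b$. By Cauchy–Schwarz and (6), its entries have magnitude at most $\sqrt\nu\,(1+6/q)\|x\|_{\rm loc}$. Choose $q$ large enough in terms of $\varepsilon$. ∎

The rotation $W$ depends only on $\Sigma$, so it serves both factors.

## 6. Sparse edits as orthogonal maps

Clipping is nonlinear, whereas an outer rotation is linear and orthogonal. The two can be reconciled because the rotation has to reproduce the clipping on one matrix only.

**Lemma 6.1 (Gram-preserving edits).** *Let $Y,Y'\in\mathbb R^{m\times K}$ satisfy $Y^\top Y=Y'^\top Y'$, and put $\Delta=Y-Y'$. There is a $K\times K$ matrix $M$ such that $U=I+\Delta M\Delta^\top$ is orthogonal and $UY=Y'$.*

*Proof.* Write $y_k,y'_k$ for the columns, and start from $U_0=I$. Suppose that $U_{k-1}$ is orthogonal, fixes $\operatorname{range}(\Delta)^\perp$ pointwise, and maps $y_j$ to $y'_j$ for $j<k$. Then
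$$
v=U_{k-1}y_k-y'_k=(U_{k-1}-I)y_k+\Delta e_k
$$
lies in $\operatorname{range}(\Delta)$. Equality of the Gram matrices gives $v\perp y'_j$ for $j<k$, and $\|U_{k-1}y_k\|_2=\|y'_k\|_2$. Following $U_{k-1}$ by the reflection along $v$, or by the identity if $v=0$, continues the induction.

Finally, $U=U_K$ satisfies $U-I=\Pi(U-I)\Pi$ for the orthogonal projection $\Pi=\Delta\Delta^+$. This gives the stated form. ∎

The cost of $U$ is therefore governed by the cost of $\Delta$. For a sparse integer edit, tables save a logarithmic factor.

**Lemma 6.2 (Table evaluation).** *Let $m\ge\max(K,3)$, $s\ge1$ and $R=K/(s\log m)\ge1$. Let $P$ be an integer matrix with $K$ columns, at most $m$ rows, and*
$$
\sum_{i,k}|P_{ik}|\le\frac{8mK}{R\log(eR)}.
$$
*Then $P$ and $P^\top$ can be applied with $O(sm)$ gates.*

*Proof.* Split the inputs into at most $2s$ groups of size at most $w=\lceil K/s\rceil\le2R\log m$. Put $x=\log m/(10\log(eR))$ and $r=\max(1,\lfloor x\rfloor)$.

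For each group, tabulate all integer linear forms whose coefficients have $\ell_1$ norm at most $r$. Each form takes one gate, given those of smaller norm. If $x<1$, there are at most $2w+1\le3m$ forms. Otherwise their number is at most
$$
\binom{2w+r}{r}\le(3ew/r)^r\le(3ew/x)^x\le\big(60eR\log(eR)\big)^x\le m .
$$
All tables together thus take $O(sm)$ gates.

A row segment of $\ell_1$ norm $u$ is a sum of $\lceil u/r\rceil$ tabulated forms. Since $r\ge x/2$, assembling the rows takes at most $2sm+\sum|P_{ik}|/r=O(sm)$ gates. Reversing the circuit computes $P^\top$ with $O(sm)$ gates. ∎

## 7. Achievability within the budget

We first apply a fast random rotation, then clip all but a few reserved rows. The reserved rows restore the Gram matrix, so that Lemma 6.1 applies.

In Sections 7.1 and 7.2, fix $\varepsilon\in(0,1)$ and a hub system of width $\ell$. Assume that $m\ge3$ and
$$
C_*\Big(1+\frac{K^2}m\Big)\log^7m\le s\le\frac K{\log m}, \tag{7}
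$$
where $C_*$ is sufficiently large in terms of $\varepsilon$ and $\ell$. Put
$$
L=\lceil\log m\rceil,\qquad t=2\ell L,\qquad R=\frac K{s\log m}\ge1,\qquad m_0=\Big\lfloor\frac{sm}K\Big\rfloor .
$$
Then (7) implies
$$
K\ge C_*,\qquad m_0\ge cC_*KL^7,\qquad m_0\log m\le m/R\le2Lm_0. \tag{8}
$$

### 7.1 A Gaussian surrogate

Our budget does not allow a Haar rotation. It does allow any few columns to look Gaussian, and this suffices for operator-norm estimates.

**Lemma 7.1 (Gaussian columns).** *For each frame $Q\in\mathbb R^{m\times K}$, there are jointly random $V\in O(m)$ and $G\in\mathbb R^{m\times K}$ with the following properties.*

1. *Both $V$ and $V^\top$ can be applied with at most $sm$ gates.*
2. *Any set of at most $t$ columns of $G$ is within $m^{-10L}$ of a standard Gaussian matrix in total variation.*
3. *With probability at least $0.9$, we have $\max|G_{ik}|\le L$, and $E=\sqrt m\,VQ-G$ satisfies $\|E\|\le4\sqrt K$ and $\max|E_{ik}|\le1$.*

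*Proof.* Take $V$ from Lemma A.1. Its cost is $O(\ell^2L^7m)$, which is at most $sm$ by (7). Let $G',G''$ be standard Gaussian $m\times K$ matrices, independent of each other and of $V$. Put $\Xi=(G'^\top G')^{1/2}$ and
$$
G=\sqrt{1-m^{-2}}\;VQ\Xi+m^{-1}G'' .
$$
If $V$ were Haar distributed, $G$ would be standard Gaussian, by the polar decomposition. The total variation distance between $N(x,m^{-2}I)$ and $N(x',m^{-2}I)$ is at most $m\|x-x'\|_2$. Condition on $\Xi$ and apply Lemma A.1 to the chosen columns of $Q\Xi$. The distance in part 2 is then at most $m\cdot m^{-12L}\,\mathbb E\|\Xi\|\le m^{-10L}$.

The bound on $\max|G_{ik}|$ follows from part 2 and a union bound. Next,
$$
E=VQ\Xi'-m^{-1}G'',\qquad \Xi'=\sqrt m\,I-\sqrt{1-m^{-2}}\,\Xi .
$$
By (F1), $\|\Xi'\|\le3\sqrt K$ and $\|m^{-1}G''\|\le1/2$, except with probability $4e^{-K/2}$.

Given such a $\Xi'$, Lemma A.1 couples each column of $VQ\Xi'$ to a uniform vector on a sphere of radius at most $3\sqrt K$. The two are more than $1/4$ apart with probability at most $12\sqrt K\,m^{-12L}$. Each coordinate of the uniform vector exceeds $1/4$ in magnitude with probability at most $2e^{-m/(288K)}$. By (8), all these failure probabilities sum to less than $0.1$. ∎

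Call a map $u:\mathbb R^K\to[-L,L]^K$ *admissible* if each $u_k(x)$ depends only on $x_{N_k}$, is odd in $x_k$, and is even in every other coordinate. We treat $u(x)$ as a row vector and write $G_i$ for row $i$ of $G$. For admissible $u,v$, sign symmetry makes $\mathbb E\,u(g)^\top v(g)$ diagonal.

**Lemma 7.2 (Concentration).** *Let $u,v$ be admissible and let $I$ be a fixed set of rows. Suppose that $\nu\ge K$ and $|I|\max_k\Pr\{u_k(g)\ne0\}\le\nu$. With probability at least $1-m^{-2}$,*
$$
\Big\|\sum_{i\in I}u(G_i)^\top v(G_i)-|I|\,\mathbb E\,u(g)^\top v(g)\Big\|\le CL^3\sqrt{\nu K}.
$$

*Proof.* Call the matrix inside the norm $M$, and put $\omega=L^2\sqrt{\nu K}$.

Suppose first that $G$ is exactly Gaussian. The centered summands have norm at most $2KL^2\le2\omega$. By sign symmetry, $\mathbb E\|v\|_2^2u^\top u$ and $\mathbb E\|u\|_2^2v^\top v$ are diagonal, with entries at most $KL^4\max_k\Pr\{u_k\ne0\}$. The variance parameter in (F3) is thus at most $\omega^2$. This gives $\Pr\{\|M\|\ge y\omega\}\le2Ke^{-y/4}$ for $y\ge1$. Integrating and using $K\le e^L$, we obtain
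$$
\mathbb E\operatorname{tr}\big[(MM^\top)^L\big]\le(CL\omega)^{2L}.
$$

The trace expands into $K^{2L}$ products. Each depends on at most $2L\ell=t$ columns of $G$ and has magnitude at most $(2mL^2)^{2L}$. Passing to the matrix $G$ of Lemma 7.1 therefore changes the expectation by at most $2m^{-10L}(2mKL^2)^{2L}\le1$. Markov's inequality completes the proof. ∎

### 7.2 Clipping with reserved rows

**Proposition 7.3 (Flattening a frame).** *Under (7), for every frame $Q\in\mathbb R^{m\times K}$ there is a $U\in O(m)$ with*
$$
\sum_i\|(UQ)_{i,:}\|_{\rm loc}^2\le(2+\varepsilon)\log R+C_{\varepsilon,\ell},
$$
*such that both $U$ and $U^\top$ can be applied with at most $sm$ gates.*

*Proof.* It suffices to use $C_0sm$ gates for an absolute constant $C_0\ge1$. Replacing $s$ by $s/C_0$ then changes only $C_*$ and the additive constant.

*The clipping rule.* Put $\beta=1/(R\log(eR))$, and let $\chi^2$ have the chi-squared law with $\ell$ degrees of freedom. For each $\vartheta\in(0,1/2)$, we have $\mathbb E[\chi^2;\chi^2>\tau^2]\le C_{\vartheta,\ell}e^{-\vartheta\tau^2}$. We can therefore choose $\tau\ge1$ with
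$$
\mathbb E[\chi^2;\chi^2>\tau^2]\le\beta,\qquad\tau^2\le(2+\varepsilon/2)\log R+C_{\varepsilon,\ell}.
$$
Let $\bar x$ denote $x$ with each coordinate truncated to $[-L,L]$. If $\|\bar x_{N_k}\|_2>\tau$, let $\psi_k(x)$ be $\bar x_k$ rounded toward zero to an integer. Otherwise let $\psi_k(x)=0$. The maps $\psi$ and $x\mapsto\bar x$ are admissible. Since $\psi_k$ is integer-valued,
$$
\Pr\{\psi_k(g)\ne0\}\le\mathbb E|\psi_k(g)|\le\mathbb E\psi_k(g)^2\le\beta. \tag{9}
$$

The vector $f=\bar x-\psi(x)$ satisfies $|f_k|\le|\bar x_k|$ for all $k$, and $|f_k|\le\tau$ at hubs. If $\|\bar x_{N_k}\|_2>\tau$, then $|f_j|<1$ for every non-hub $j\in N_k$. Hence
$$
\|\bar x-\psi(x)\|_{\rm loc}\le\tau+\sqrt\ell. \tag{10}
$$

*A good outcome.* Take $V,G,E$ from Lemma 7.1 and put $Y=\sqrt m\,VQ=G+E$. The subscript $0$ denotes the last $m_0$ rows, which are reserved. The subscript $1$ denotes the other $m_1=m-m_0$ rows. Let $P=\psi(G_1)$, applied row by row.

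Apply Lemma 7.2 with $\nu=m/R$ to the pairs $(\psi,\bar x)$ and $(\psi,\psi)$ on the unreserved rows, and to $(\bar x,\bar x)$ on the reserved rows. Its hypotheses hold by (8) and (9). Its error bound is $O(L^{7/2}\sqrt{m_0K})$, which is at most $m_0/100$ by (8).

Also $\mathbb E|P_{ik}|\le\beta+Lm^{-10L}\le2\beta$, so $\sum|P_{ik}|\le8mK\beta$ with probability at least $3/4$. Fix an outcome for which these four estimates and Lemma 7.1(3) hold. Truncation then leaves $G$ unchanged, and
$$
\|P\|^2\le m\beta+m_0/100\le3Lm_0 .
$$

*The missing Gram matrix.* The clipped rows are $F=Y_1-P$. By (10) and $\max|E_{ik}|\le1$,
$$
\|F_{i,:}\|_{\rm loc}\le\tau+2\sqrt\ell. \tag{11}
$$
The reserved rows must be replaced by a matrix whose Gram matrix is
$$
\Theta=Y^\top Y-F^\top F=Y_0^\top Y_0+P^\top Y_1+Y_1^\top P-P^\top P .
$$
Let $D$ be diagonal with $D_{kk}=\mathbb E[\bar g_k^2-(\bar g_k-\psi_k(g))^2]\in[0,1]$. The concentration estimates give
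$$
\|\Theta-Y_0^\top Y_0-m_1D\|\le\tfrac3{100}m_0+2\|P\|\|E\|\le\tfrac1{10}m_0 .
$$
Since $\mathbb E\bar g_k^2\in[0.9,1]$ and $\|E\|\le4\sqrt K$, they also place the singular values of $Y_0$ in $[\frac12\sqrt{m_0},2\sqrt{m_0}]$. Consequently,
$$
0\preceq\Theta-m_1D\preceq5m_0I. \tag{12}
$$

*Filling the reserved rows.* By (12) and (F4), $\Theta\succeq0$ and $\Theta^{1/2}=(m_1D)^{1/2}+J$ with $\|J\|^2\le5m_0$. Let $H$ be the DCT-II matrix of order $K$, and let $S$ be a diagonal matrix of independent random signs. Then $\Phi(HS(m_1D)^{1/2})\le2m$.

Each entry of $HSJ$ is a Rademacher sum whose squared coefficients total at most $10m_0/K$. Hence $\mathbb E\,\Phi(HSJ)\le Cm_0\log(2K)\le Cm$, by (8). Fix signs achieving this bound. Let $Z$ be $HS\Theta^{1/2}$ followed by $m_0-K$ zero rows. Then
$$
Z^\top Z=\Theta,\qquad\sum_i\|Z_{i,:}\|_{\rm loc}^2\le\ell\,\Phi(Z)\le C\ell m. \tag{13}
$$

*The rotation.* Let $Y'$ consist of $F$ stacked above $Z$. It has the same Gram matrix as $Y$, so Lemma 6.1 gives an orthogonal $U'=I+\Delta M\Delta^\top$ with $U'Y=Y'$.

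The upper block of $\Delta$ is $P$, which is covered by Lemma 6.2. The lower block has $m_0K\le sm$ entries, and $M$ has $K^2\le sm$ entries. Thus $U=U'V$ and its transpose can be applied with $O(sm)$ gates. Since $UQ=Y'/\sqrt m$, (11) and (13) give
$$
\sum_i\|(UQ)_{i,:}\|_{\rm loc}^2\le(\tau+2\sqrt\ell)^2+C\ell\le(2+\varepsilon)\log R+C_{\varepsilon,\ell}.\qquad∎
$$

### 7.3 The trade-off

**Theorem 7.4 (Budgeted achievability).** *For every $\varepsilon\in(0,1)$ there is a $C_\varepsilon$ with the following property. Let $m,n\ge3$, and suppose that $(m,s_L)$ and $(n,s_R)$ both satisfy (7) with $C_*=C_\varepsilon$. For all $A$ and $B$ with $AB\neq0$, the infimum of $E_{\rm lead}$ over $U_L\in\mathcal O_{s_L}(m)$, $T\in GL(K)$ and $U_R\in\mathcal O_{s_R}(n)$ is at most*
$$
\frac{\|AB\|_*^2}K\Big[(2+\varepsilon)\Big(c_A\log\frac K{s_L\log m}+c_B\log\frac K{s_R\log n}\Big)+C_\varepsilon(c_A+c_B)\Big].
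$$

*Proof.* By (8), $m,n\ge K\ge C_\varepsilon$. Apply Lemma 5.1, with $\varepsilon/10$, to the matrix $\Sigma$ in (3). Using the resulting hub system, apply Proposition 7.3 with $\varepsilon/10$ to $Q_L$ and $Q_R$, obtaining $U_L$ and $U_R^\top$. Then
$$
\Phi(U_LQ_L\Sigma^{1/2}W)\le\frac{\operatorname{tr}\Sigma}K\Big[(2+\varepsilon)\log\frac K{s_L\log m}+C_\varepsilon\Big],
$$
and similarly on the right. Substitute into (3) and use $\operatorname{tr}\Sigma=\|AB\|_*$. ∎

For $m=n$, condition (7) makes the parameter $R$ of Theorem 4.2 equal to $K/(s\log m)$. The two theorems therefore agree at leading order throughout that range. Smaller budgets are handled by (4).

**Corollary 7.5 (Cost–error law).** *Fix $\delta\in[0,1]$, $\mu\ge1+\delta$ and $\varepsilon\in(0,1)$. Let $K\ge3$, $K^{1+\delta}\le m,n\le K^\mu$ and $s\ge1$. Put $\lambda=\log_+\frac K{s\log K}$. Then*
$$
\Gamma_s\ge(1+\delta-\varepsilon)\lambda-C_{\varepsilon,\mu},
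\qquad\text{and, if }\delta>0,\qquad
\Gamma_s\le\Big(\frac2\delta+\varepsilon\Big)\lambda+C_{\varepsilon,\delta,\mu}.
$$
*The case $\delta=1$ is (2). In particular, a bounded gap requires $s=\Omega(K/\log K)$ for every $\delta\ge0$, and this budget suffices for every $\delta>0$.*

*Proof.* In Theorem 4.2, we have $1\le h\le\mu s\log K$. If $K/h<9$, then $\lambda\le\log(9\mu)$ and the lower bound is trivial. Otherwise $R\ge3$ and
$$
R^2\ge\min\{(K/h)^2,\ K^{1+\delta}/h\}\ge(K/h)^{1+\delta},
$$
which gives the lower bound.

For the upper bound, (4) lets us assume that $K$ is large. Put $s_0=2C_\varepsilon K^{1-\delta}(\mu\log K)^7$, so that $s_0\le K/(\mu\log K)$. If $s\ge s_0$, apply Theorem 7.4 with $s_L=\min(s,K/\log m)$ and $s_R=\min(s,K/\log n)$. This gives $\Gamma_s\le(2+\varepsilon)\lambda+C_\varepsilon$. If $s<s_0$, then $\lambda\ge\delta\log K-8\log\log K-C_{\varepsilon,\mu}$, and (4) gives the claim. ∎

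## 8. Open problems

The results are worst-case and asymptotic, and we report no experiments. The additive constants are large, and the upper bound does not reach square shapes.

**Open Problem 1 (Square products).** For $m=n=K$, a bounded gap needs $\Omega(K/\log K)$ operations per entry, and $2K$ suffice by [1]. Do $O(K/\log K)$ suffice? More generally, is Theorem 4.2 sharp at leading order when $m=n$ and $sm\ll K^2$?

**Open Problem 2 (The critical window).** Let $m=n=K^\mu$ with $\mu>1$, and let $s=aK/\log m$ for fixed $a>0$. Does $\Gamma_s$ converge as $K\to\infty$, and to what function of $a$?

**Open Problem 3 (Batched reversal).** Our model charges for each output column or row separately. What is the trade-off if all of them may be processed together, as in fast rectangular matrix multiplication?

## 9. Conclusion

Outer rotations close the gap to the nuclear-norm floor only gradually as their cost grows. For tall factors, $s$ operations per entry leave a worst-case factor of $2\log(K/(s\log m))$ at leading order. No inner transform or data-dependent linear circuit improves this, and a fast random rotation followed by one orthogonal edit attains it. For polynomially related dimensions $m,n\ge K$, a constant-factor guarantee needs high-precision work within a logarithmic factor of the classical cost of the product itself.

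## Appendix A. Mixing a few columns

**Lemma A.1.** *Let $m\ge3$ and $L=\lceil\log m\rceil$. Suppose that $b=\lceil Ct^2L^3\rceil\le m$, where $C$ is a sufficiently large absolute constant. There is a random $V\in O(m)$ such that $V$ and $V^\top$ can be applied with $O(t^2L^5m)$ gates, with the following property. For every fixed $X$ with $m$ rows and at most $t$ columns, $VX$ can be coupled to $OX$, with $O$ Haar distributed, so that*
$$
\mathbb E\|VX-OX\|_F\le m^{-12L}\|X\|.
$$

*Proof.* Partition the rows into blocks of sizes between $b$ and $2b$. One *round* applies random signs, the DCT-II matrix, a uniform permutation, and then an independent Haar rotation on each block. A round and its transpose cost $O(bm)$ gates.

We show that a round contracts the distance between two frames $X,X'\in\mathbb R^{m\times t}$. Write $X=\Omega a$ and $X'=\Omega a'$, where $\Omega$ is a frame with at most $2t$ columns. Then $a^\top a=a'^\top a'=I$ and $\|a-a'\|_F=\|X-X'\|_F$. Use the same signs and permutation for both frames, and let $\tilde\Omega$ be the image of $\Omega$ just before the block rotations.

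By (F6) and Hoeffding's inequality, all entries of $\tilde\Omega$ have squares $O(L/m)$ with probability at least $7/8$. Condition on such signs, and write $\beta_I=|I|/m$ for a block $I$. The $(j,k)$ entry of $\beta_I^{-1}\tilde\Omega_I^\top\tilde\Omega_I$ is the average of $|I|$ samples, drawn without replacement, from a population with mean $\delta_{jk}$ and values $O(L)$. Hoeffding's inequality bounds the probability of a deviation above $1/(6t)$ by $2\exp(-cb/(t^2L^2))$. By a union bound, with overall probability at least $3/4$, every block satisfies
$$
\tilde\Omega_I^\top\tilde\Omega_I=\beta_I(\mathrm{Id}+E_I),\qquad\|E_I\|\le1/3 .
$$

On this event, the Gram matrices $M_I,M'_I$ of $\tilde\Omega_Ia$ and $\tilde\Omega_Ia'$ have eigenvalues at least $2\beta_I/3$. Moreover,
$$
\|M_I-M'_I\|_F=\beta_I\|a^\top E_Ia-a'^\top E_Ia'\|_F\le\tfrac23\beta_I\|X-X'\|_F .
$$
By the polar decomposition and (F4), there is an orthogonal $R_I$ with
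$$
\|\tilde\Omega_Ia-R_I\tilde\Omega_Ia'\|_F^2=\|M_I^{1/2}-(M'_I)^{1/2}\|_F^2\le\tfrac16\beta_I\|X-X'\|_F^2 .
$$
Use Haar blocks $O_I$ for the first frame and $O_IR_I$ for the second. The latter are again independent and Haar distributed, given the past. Off the event, use the same blocks for both frames, which preserves their distance. Since $\sum_I\beta_I=1$, the expected squared distance is multiplied by at most $1/6+1/4<1/2$.

Let $V$ be the product of $r$ independent rounds. Start the second frame from the uniform law, which every round preserves. After $r$ rounds, the expected distance is at most $2\sqrt t\,2^{-r/2}$. This is at most $m^{-12L}$ for some $r=O(L^2)$. A general $X$ is a frame times a matrix of norm $\|X\|$, which proves the lemma. ∎
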